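# What the GEM Statistic Measures in High Dimensions: Smoothed Level Sets, Soft PCA, and a Critical Number of Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anomaly detector of Kurt, Yılmaz, and Wang scores an observation by the sum of its distances to its $k$ nearest neighbors among $N_1$ nominal points. This Geometric Entropy Minimization (GEM) statistic is justified by convergence to the minimum volume set in a fixed dimension, but it is applied in dimensions far larger than $\log N_1$. We determine what it measures there. For every log-concave nominal density and in every dimension, its square is an affine function of the logarithm of the density *smoothed by Gaussian noise*, up to an explicit error. The noise variance is set by $\log(N_1/k)$. For Gaussian data with arbitrary covariance, the statistic is equivalent to a soft version of the PCA residual, which yields the limiting detection delay. For isotropic Gaussian data, the volume of the acceptance region has a sharp transition in $k$. Above an explicit critical value it is an explicit constant multiple of the minimum volume, and below that value it is exponentially larger.

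## 1 Introduction

### 1.1 Background

Kurt, Yılmaz, and Wang [1] monitor a high-dimensional stream by reducing each observation to one number, converting it to an empirical p-value, and accumulating the evidence in a cumulative sum (CUSUM) recursion. They offer two summary statistics. The principal component analysis (PCA) residual is intended for data of low intrinsic dimension. The GEM statistic, a sum of nearest neighbor (NN) distances, is intended for the general case.

The argument for GEM is that its acceptance region converges to the minimum volume set when the dimension is fixed and the sample grows. The smart grid experiment of [1], however, has dimension $80$, with $2000$ reference points and $k=4$. In such a setting the neighbors of a point are not close to it, and the convergence theorem does not apply. The detector nevertheless works well.

We therefore ask: *which acceptance region does GEM learn in high dimensions?* The answer also relates the two statistics of [1] to each other. It bears on two matters that [1] treats only qualitatively, the detection delay and the choice of $k$.

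### 1.2 Related Work

GEM was introduced in [2] and its bipartite form in [3]. Consistency of NN anomaly scores in fixed dimension is established in [2]–[4]. In [5], NN scores are compared with their population version, the distance to measure, with finite-sample guarantees. The good performance of small reference samples is studied in [6].

The closest results come from two other fields. In lossy source coding, the distortion of a random codebook is an NN distance. For product codebook distributions and exponentially many codewords, the relevant ball probabilities are known to second order [7], [8]. These expansions contain, in substance, the product-measure asymptotics of our Theorem 1, and we borrow their exponential tilting. In statistical physics, Biroli and Mézard [9] analyze kernel density estimation when the log sample size is proportional to the dimension. In that regime, our noise variance is the square of their glass transition bandwidth. Their concentration results describe a typical query point at leading exponential order, where the dependence on the point disappears. An anomaly detector uses exactly that dependence.

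Theorem 1 goes beyond these results in that it is nonasymptotic, assumes no independence or mixing of coordinates, and imposes no relation between sample size and dimension. We know of no earlier result on the volume transition in Theorem 3. One step in Lemma 1 adapts the comparison between log-concave tails and their Cramér transforms in [10].

### 1.3 Contributions

- We identify the GEM statistic with a Gaussian-smoothed log-density for every log-concave nominal density (Theorem 1).
- For Gaussian data with any covariance, we show that the GEM p-value is that of a soft PCA residual (Theorem 2). We characterize when it is also the minimum volume p-value (Corollary 1).
- We obtain the limiting detection delay under additive attacks (Corollary 2).
- For isotropic Gaussian data, we find the critical number of neighbors for the volume of the acceptance region, and the exact limiting volume above it (Theorem 3).

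### 1.4 Organization

Sec. 2 describes the problem and the approach. Sec. 3 analyzes the summary statistic and Sec. 4 the detector. Sec. 5 evaluates the formulas in the setting of [1], and Sec. 6 concludes. Proofs are in the appendices. Boldface letters denote vectors and matrices, logarithms are natural, and $\bar\Phi$ is the standard normal tail function.

## 2 Problem Description and Solution Approach

### 2.1 Problem Description

Nominal data have law $\mu$ on $\mathbb R^p$, with density $f_0$, mean $\bar{\mathbf x}$, and covariance $\mathbf\Sigma$. The sets $\mathcal S_1$ and $\mathcal S_2$ are independent i.i.d. samples from $\mu$, of sizes $N_1$ and $N_2$. The point $\mathbf X\sim\mu$ is independent of both.

Let $e_i(\mathbf x)$ be the distance from $\mathbf x$ to its $i$th NN in $\mathcal S_1$. Algorithm 1 of [1] computes

$$
d(\mathbf x)=\sum_{i=1}^k e_i(\mathbf x),\qquad
\hat p(\mathbf x)=\frac{\max\{1,\ \#\{\mathbf x'\in\mathcal S_2: d(\mathbf x')>d(\mathbf x)\}\}}{N_2}.
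$$

Given $\alpha\in(0,1)$ and $h>0$, it raises an alarm on the stream $\mathbf x_1,\mathbf x_2,\dots$ at time

$$
\Gamma=\inf\{t:g_t\ge h\},\qquad g_t=\max\{0,\ g_{t-1}+\log(\alpha/\hat p(\mathbf x_t))\},\qquad g_0=0. \tag{1}
$$

Only the ordering induced by $d$ matters. We write

$$
D(\mathbf x)=(d(\mathbf x)/k)^2,\qquad L=\log(N_1/k),\qquad L'=L-2\log L-1,
$$

and assume $L\ge5$, so that $L'>0$.

### 2.2 Solution Approach

For $u>0$, let $f_u$ be the convolution of $f_0$ with $\mathcal N(\mathbf 0,u\mathbf I)$, and put

$$
F_u(\mathbf x)=-\log\int e^{-\|\mathbf x-\mathbf y\|^2/2u}\mu(d\mathbf y)=-\log f_u(\mathbf x)-\frac p2\log(2\pi u).
$$

We compare $D$ with

$$
G_u(\mathbf x)=2u\,(F_u(\mathbf x)-L),
$$

which is an affine function of $\log f_u(\mathbf x)$. The corresponding p-value is $P_u(\mathbf x)=\mu\{f_u<f_u(\mathbf x)\}$. The case $u=0$ gives the minimum volume p-value $P_0$.

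To select $u$, define

$$
\pi_{\mathbf x,u}(d\mathbf y)=e^{F_u(\mathbf x)-\|\mathbf x-\mathbf y\|^2/2u}\mu(d\mathbf y),\qquad
K_u(\mathbf x)=\mathrm{KL}(\pi_{\mathbf x,u}\,\|\,\mu).
$$

This is the posterior law of a nominal point observed as $\mathbf x$ through Gaussian noise of variance $u$. Informally, choosing the $k$ nearest of $N_1$ points supplies $L$ nats of information, so we choose $u$ to make $K_u$ close to $L$.

The solution of that equation depends on $\mathbf x$. The main step is to show that one value of $u$ serves for most points. The error from fixing $u$ turns out to have a 1-Lipschitz signed square root, so a Poincaré inequality controls it.

## 3 The GEM Summary Statistic in High Dimensions

### 3.1 Log-Concave Nominal Data

Let $C_P$ be the Poincaré constant of $\mu$, the smallest constant such that $\mathrm{Var}\,\phi(\mathbf X)\le C_P\,\mathbb E\|\nabla\phi(\mathbf X)\|^2$ for all locally Lipschitz $\phi$. Let

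$$
Q_u(\epsilon)=\sup_c\mathbb P(|G_u(\mathbf X)-c|\le\epsilon).
$$

**Theorem 1:** Let $f_0$ be log-concave. There is $\eta>0$ such that $L'$ is a median of $K_\eta(\mathbf X)$, and any such $\eta$ satisfies $\eta\le2\,\mathrm{tr}(\mathbf\Sigma)/L'$. For $\delta\in(0,1)$, put

$$
\epsilon=4\eta\log(eL/\delta)+2C_P/\delta .
$$

Then, with probability at least $1-2\delta-e^{-L/4}$,

$$
|D(\mathbf X)-G_\eta(\mathbf X)|\le\epsilon. \tag{2}
$$

Consequently,

$$
\mathbb E|\hat p(\mathbf X)-P_\eta(\mathbf X)|\le Q_\eta(2\epsilon)+4\delta+2e^{-L/4}+2N_2^{-1/2}. \tag{3}
$$

*Proof:* See Appendix A.

Thus GEM learns the level sets of $f_\eta$ whenever $G_\eta(\mathbf X)$ is spread over a range much larger than $\epsilon$.

Klartag [11] proved that $C_P\le C\lambda_{\max}(\mathbf\Sigma)\log p$ for log-concave laws with $p\ge2$, and the preprint [12] gives a dimension-free bound. So if $\mathbf\Sigma=\mathbf I$, $L$ is proportional to $p$, and $\delta$ is fixed, the error in (2) is $O(\log p)$ for every log-concave law. For comparison, $G_\eta(\mathbf X)$ then fluctuates on the scale $\sqrt p$ in the Gaussian case.

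### 3.2 Gaussian Nominal Data and the PCA Residual

For Gaussian data the term $C_P$ can be removed, which matters when $\mathbf\Sigma$ has large eigenvalues. Let $\mathbf\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $\mathbf v_j$.

Here it is more convenient to define $\eta$ by $\mathbb EK_\eta(\mathbf X)=L$. That is, $\eta$ is the unique solution of

$$
\frac12\sum_{j=1}^p\Big[\log\frac1{1-a_j}-a_j+a_j^2\Big]=L,\qquad a_j=\frac{\lambda_j}{\lambda_j+\eta}. \tag{4}
$$

Put $\omega^2=\sum_ja_j^2$. Up to an additive constant,

$$
G_\eta(\mathbf x)=\sum_{j=1}^p\frac{\eta}{\eta+\lambda_j}\,\langle\mathbf x-\bar{\mathbf x},\mathbf v_j\rangle^2 . \tag{5}
$$

**Theorem 2:** There is an absolute constant $C$ such that, for $\mu=\mathcal N(\bar{\mathbf x},\mathbf\Sigma)$ and all $p,\mathbf\Sigma,k,N_1,N_2$ with $L\ge5$,

$$
\mathbb E|\hat p(\mathbf X)-P_\eta(\mathbf X)|\le\frac{C\log L}{\omega}+\frac2{\sqrt{N_2}} .
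$$

*Proof:* See Appendix B.

The squared PCA residual is the sum in (5) with weights $0$ for $j\le r$ and $1$ for $j>r$. GEM replaces this cutoff by a smooth one at the eigenvalue $\eta$. Each eigenvalue above $\eta$ contributes more than $0.22$ to (4), so fewer than $4.6\log(N_1/k)$ principal directions receive weight below $1/2$.

In the two corollaries, all parameters may vary along a sequence of Gaussian problems such that

$$
\omega/\log L\to\infty,\qquad N_2\to\infty. \tag{6}
$$

If the eigenvalues stay in a fixed compact subset of $(0,\infty)$, then $\omega^2\asymp\min\{L,p\}$. The first condition then says that $L\to\infty$ and $\log L=o(\sqrt p)$. In particular, $k$ may be fixed and $N_1$ may grow arbitrarily slowly.

**Corollary 1:** Assume (6).

1. $\hat p(\mathbf X)-P_0(\mathbf X)\to0$ in probability if and only if $\sum_ja_j/(\omega\sqrt p)\to1$. This always holds when $\mathbf\Sigma$ is a multiple of $\mathbf I$.
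2. Suppose the eigenvalues stay in a fixed compact subset of $(0,\infty)$ and their empirical variance stays bounded away from zero. Then that convergence holds if and only if $L/p\to\infty$.
3. If $\lambda_{r+1}=\dots=\lambda_p$ and $r=o(\omega^2)$, then $\hat p(\mathbf X)$ differs by $o_P(1)$ from the p-value of the PCA residual computed from the exact $r$-dimensional principal subspace.

*Proof:* See Appendix B.

For isotropic Gaussian data, therefore, a slowly growing sample recovers the minimum volume p-value. Under the mild anisotropy of part 2, no sample of size $e^{O(p)}$ does. Under part 3, the two statistics of [1] give asymptotically the same p-values.

## 4 Analysis of the Detector

### 4.1 Detection Delay

Suppose that an attack starts at time $1$ and adds i.i.d. vectors $\mathbf b_t$ to the nominal observations, independently of all nominal data.

**Corollary 2:** Assume (6), and suppose that

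$$
\frac{\mathbf b_1^{\mathrm T}(\mathbf\Sigma+\eta\mathbf I)^{-1}\mathbf b_1}{\sqrt2\,\omega}\longrightarrow\xi\in[0,\infty)\quad\text{in probability}. \tag{7}
$$

For fixed $\alpha$ and $h$, $\mathbb E[\Gamma\mid\mathcal S_1,\mathcal S_2]$ converges in probability to the mean stopping time of (1) with $\hat p(\mathbf x_t)$ replaced by $\bar\Phi(Z_t+\xi)$, where the $Z_t$ are i.i.d. standard normal.

*Proof:* See Appendix B.

The limiting drift is $\log\alpha-\mathbb E\log\bar\Phi(Z_1+\xi)$. Hence the attack, the covariance, $N_1$, and $k$ affect the limiting delay only through $\xi$.

More reference data can slow detection. For a given attack along $\mathbf v_1$, the left side of (7) is proportional to $1/((\lambda_1+\eta)\omega)$. Unless $\mathbf\Sigma$ is a multiple of $\mathbf I$, this quantity strictly decreases as $N_1$ grows. For an attack along $\mathbf v_p$, it strictly increases.

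### 4.2 Volume of the Acceptance Region

Corollary 1 compares regions by their nominal probability. GEM was designed to minimize volume, which is a more demanding criterion.

Let $\mathcal A=\{d\le c\}$, where $c$ is the smallest value with $\mu\{d\le c\}\ge1-\alpha$. This is the acceptance region in the limit $N_2\to\infty$. Let $\mathcal B$ be the minimum volume set of probability $1-\alpha$. Define

$$
R(\kappa)=\frac12\Big[\log\frac{\kappa}{\kappa-1}-\frac{\kappa-1}{\kappa^2}\Big],\qquad\kappa>1,
$$

which decreases from $\infty$ to $0$. We write $z!$ for the gamma function at $z+1$, and $\psi$ for the digamma function.

**Theorem 3:** Let $\mu=\mathcal N(\mathbf 0,\mathbf I_p)$. Fix $k$ and $\alpha$, and let $p\to\infty$ with $(\log N_1)/p\to R(\kappa)$ for some $\kappa>1$.

1. If $k>\kappa$, then, in probability,
$$
\frac{\mathrm{Vol}(\mathcal A)}{\mathrm{Vol}(\mathcal B)}\longrightarrow\frac{(k-\kappa)!}{k!}\Big(\frac{k}{k-\kappa}\Big)^{k}e^{\kappa(\psi(k+1)-1)}. \tag{8}
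$$
2. If $k<\kappa$, there is $c>0$ such that $\mathrm{Vol}(\mathcal A)\ge e^{cp}\,\mathrm{Vol}(\mathcal B)$ with probability tending to one.

*Proof:* See Appendix C.

The limit (8) diverges as $\kappa\uparrow k$ and tends to one as $k\to\infty$. Since $R(\kappa)\sim3/(4\kappa^2)$, the critical number of neighbors at small rates is approximately

$$
\sqrt{\frac{3p}{4\log N_1}} .
$$

The choice $k=1$ is subcritical at every finite rate, although its p-values are consistent by Corollary 1.

*Remark 1:* The mechanism is as follows. Moving outward so that the expected number of neighbors within the threshold distance drops by a factor $e$ multiplies the available volume by $e^{\kappa}$. It multiplies the chance of still finding $k$ such neighbors by about $e^{-k}$. When $k<\kappa$, almost all of the accepted volume lies in these accidental pockets, outside $\mathcal B$.

## 5 Performance Evaluation

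The figures below are evaluations of the limit formulas, not simulations. At $p=80$ they are only indicative. The critical rates in Theorem 3 are:

| $k$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| critical $(\log N_1)/p$ | $\infty$ | 0.222 | 0.092 | 0.050 | 0.0077 |

The smart grid model of [1] is isotropic Gaussian, with $\sigma^2=10^{-2}$, $p=80$, and $N_1=2000$. This gives $\kappa\approx2.95$, so the choice $k=4$ made there is slightly supercritical. Formula (8) gives a volume ratio of about $40$ for $k=4$ and about $1.6$ for $k=20$.

For this model, the left side of (7) equals $\|\mathbf b_1\|^2/(\sigma^2\sqrt{2p})$, whatever $N_1$ and $k$ are. Its mean is about $4.1$ for the attack simulated in [1].

## 6 Conclusions

In high dimensions, GEM estimates a Gaussian-smoothed density, at a noise level fixed by the logarithm of the sample size. For Gaussian data this makes it a soft PCA residual with a computable limiting delay. Its volume efficiency depends sharply on $k$.

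Two limitations remain. Outside the Gaussian case, Theorem 1 carries the term $C_P$, which can dominate when $\eta$ is small. Theorem 3 covers only isotropic Gaussian data and leaves out the boundary $k=\kappa$.

## Appendix A: Proof of Theorem 1

Differentiation under the integral gives

$$
\partial_u(uF_u)=K_u,\qquad u\,\partial_uK_u(\mathbf x)=-\mathrm{Var}_{\pi_{\mathbf x,u}}\big(\|\mathbf x-\mathbf Y\|^2/2u\big)<0 .
$$

By Jensen's inequality,

$$
K_u(\mathbf x)\le F_u(\mathbf x)\le\frac{\|\mathbf x-\bar{\mathbf x}\|^2+\mathrm{tr}\,\mathbf\Sigma}{2u}, \tag{9}
$$

so $K_u\to0$ as $u\to\infty$. As $u\to0$, the law $\pi_{\mathbf x,u}$ concentrates on sets of arbitrarily small $\mu$-measure, so $K_u\to\infty$.

Hence there is a unique $u_{\mathbf x}$ with $K_{u_{\mathbf x}}(\mathbf x)=L'$. It is smooth in $\mathbf x$ by the implicit function theorem, and it attains the maximum in

$$
\Delta(\mathbf x)=\max_{u>0}\,2u\,(F_u(\mathbf x)-L').
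$$

The admissible values of $\eta$ are exactly the medians of $u_{\mathbf X}$. Markov's inequality and (9) give $1/2\le\mathbb P(K_\eta(\mathbf X)\ge L')\le\mathrm{tr}(\mathbf\Sigma)/(\eta L')$, which is the stated bound on $\eta$.

For any $\eta>0$, define

$$
W(\mathbf x)=\Delta(\mathbf x)-2\eta(F_\eta(\mathbf x)-L')\ge0 .
$$

**Lemma 1:** For every $\mathbf x$, $\eta>0$, and $\delta\in(0,1)$, with probability at least $1-\delta-e^{-L/4}$ over $\mathcal S_1$,

$$
-4\eta\log(e/\delta)\le D(\mathbf x)-G_\eta(\mathbf x)\le2\eta(1+2\log L)+W(\mathbf x).
$$

*Proof:* Let $m(w)=\mu\{\mathbf y:\|\mathbf x-\mathbf y\|^2\le w\}$. The variables $U_i=m(e_i^2)$ are the order statistics of $N_1$ independent uniform variables.

*Lower bound.* Markov's inequality gives $U_i\le e^{e_i^2/2\eta-F_\eta}$. By Daniels' theorem [14], with probability $1-\delta$ we have $U_i\ge\delta i/N_1$ for all $i$. On this event,

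$$
e_i^2\ge G_\eta-2\eta\,c_i,\qquad c_i=\log\frac{k}{i\delta},\qquad i\le k.
$$

Since $k^k/k!\le e^k$, the average $\bar c$ of $c_1,\dots,c_k$ is at most $\log(e/\delta)$. There is nothing to prove if $G_\eta\le0$. Otherwise $e_i\ge\sqrt{G_\eta}-2\eta c_i/\sqrt{G_\eta}$. Averaging over $i$ and using $D\ge2\sqrt{DG_\eta}-G_\eta$ gives $D\ge G_\eta-4\eta\bar c$.

*Upper bound.* Put $\ell=L-\log L>1$, and choose $w$ with $m(w)=e^{-\ell}=kL/N_1$. The binomial Chernoff bound gives

$$
\mathbb P(e_k^2>w)\le e^{-kL(1-1/L)^2/2}\le e^{-L/4}.
$$

Since $D\le e_k^2$ and $\Delta=G_\eta+2\eta(1+2\log L)+W$, it suffices to show that $w\le\Delta$.

By Prékopa's theorem that marginals of log-concave functions are log-concave [13], $\log m$ is concave. Let $\beta$ be a supergradient at $w$. It is positive because $m(\infty)=1>m(w)$. Then

$$
m(w')\le\min\{1,e^{-\ell+\beta(w'-w)}\}\quad\text{for all }w'.
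$$

So, for $\mathbf Y\sim\mu$, the variable $\|\mathbf x-\mathbf Y\|^2$ stochastically dominates $w+(\ell-E)/\beta$, where $E$ is standard exponential. Choose $u$ with $1/(2u)=\beta(1-1/\ell)$. Then

$$
e^{-F_u}\le e^{-w/2u-(\ell-1)}\,\mathbb Ee^{(1-1/\ell)E}=\ell\,e^{-w/2u-(\ell-1)} .
$$

Since $\ell-1-\log\ell\ge L'$, we obtain $w\le2u(F_u-L')\le\Delta$. ∎

**Lemma 2:** If $\eta$ is a median of $u_{\mathbf X}$, then $\mathbb EW(\mathbf X)\le2C_P$.

*Proof:* Let $\mathbf m_u$ be the mean of $\pi_{\mathbf x,u}$. Then $\nabla(2uF_u)=2(\mathbf x-\mathbf m_u)$ for fixed $u$. Since $u_{\mathbf x}$ is a stationary point in the definition of $\Delta$,

$$
\nabla W(\mathbf x)=2(\mathbf m_\eta-\mathbf m_{u_{\mathbf x}}).
$$

Next, $\Delta=2u_{\mathbf x}(F_{u_{\mathbf x}}-K_{u_{\mathbf x}})$ is the mean of $\|\mathbf x-\mathbf Y\|^2$ under $\pi_{\mathbf x,u_{\mathbf x}}$. Therefore

$$
\mathrm{KL}(\pi_{\mathbf x,u_{\mathbf x}}\|\pi_{\mathbf x,\eta})=L'-F_\eta+\frac{\Delta}{2\eta}=\frac{W}{2\eta}.
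$$

The law $\pi_{\mathbf x,\eta}$ is $(1/\eta)$-strongly log-concave. By Talagrand's transport inequality for such laws [15], the squared 2-Wasserstein distance from any law $\nu$ to it is at most $2\eta\,\mathrm{KL}(\nu\|\pi_{\mathbf x,\eta})$. That distance bounds the distance between the means. Hence $\|\mathbf m_\eta-\mathbf m_{u_{\mathbf x}}\|^2\le W$, that is,

$$
\|\nabla W\|\le2\sqrt W .
$$

The function $\phi(\mathbf x)=\mathrm{sign}(u_{\mathbf x}-\eta)\sqrt{W(\mathbf x)}$ is continuous, and its gradient has norm at most one wherever $\phi\ne0$. It is therefore 1-Lipschitz. Zero is a median of $\phi(\mathbf X)$, and a mean lies within one standard deviation of any median. Thus $\mathbb EW=\mathbb E\phi^2\le2\,\mathrm{Var}\,\phi\le2C_P$. ∎

**Lemma 3:** Let $\mathbf X'$ be any random point independent of $\mathcal S_1$ and $\mathcal S_2$. Suppose that $|D-G_\eta|>\epsilon$ has probability at most $\delta_1$ at $\mathbf X$ and at most $\delta_2$ at $\mathbf X'$. Then

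$$
\mathbb E|\hat p(\mathbf X')-P_\eta(\mathbf X')|\le Q_\eta(2\epsilon)+\delta_1+\delta_2+2N_2^{-1/2}.
$$

*Proof:* The mean absolute difference between $\hat p(\mathbf X')$ and $\mu\{D>D(\mathbf X')\}$ is at most $1/(2\sqrt{N_2})+1/N_2$. Take $\mathbf X$ independent of $\mathbf X'$. The events $D(\mathbf X)>D(\mathbf X')$ and $G_\eta(\mathbf X)>G_\eta(\mathbf X')$ can disagree only if one of the two approximations fails or $|G_\eta(\mathbf X)-G_\eta(\mathbf X')|\le2\epsilon$. ∎

By Lemma 2, $W(\mathbf X)\le2C_P/\delta$ with probability at least $1-\delta$. Lemma 1 now gives (2), and Lemma 3 gives (3). ∎

## Appendix B: Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2:* Put $z_j=\langle\mathbf x-\bar{\mathbf x},\mathbf v_j\rangle/\sqrt{\lambda_j}$ and $a_j(u)=\lambda_j/(\lambda_j+u)$. Gaussian integration gives

$$
F_u=\frac12\sum_j\Big[\log\frac1{1-a_j(u)}+a_j(u)z_j^2\Big],
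$$

$$
K_u=\frac12\sum_j\Big[\log\frac1{1-a_j(u)}-a_j(u)+a_j(u)^2z_j^2\Big].
$$

These prove (4) and (5). They also give

$$
-u\,\partial_uK_u=\frac12\sum_ja_j(u)^2\big[1+2(1-a_j(u))z_j^2\big].
$$

For $u\le2\eta$ we have $a_j(u)\ge a_j/2$, and hence $\partial_uK_u\le-\omega^2/(16\eta)$. If $|K_\eta(\mathbf x)-L'|\le\omega^2/16$, it follows that $u_{\mathbf x}\le2\eta$.

The function $2u(F_u-L')$ has derivative $2(K_u-L')$, and its second derivative is at most $-\omega^2/(8\eta)$ on $(0,2\eta]$. Therefore

$$
W(\mathbf x)\le\frac{16\eta\,(K_\eta(\mathbf x)-L')^2}{\omega^2}\qquad\text{whenever }|K_\eta(\mathbf x)-L'|\le\frac{\omega^2}{16}. \tag{10}
$$

We may assume $\omega\ge32\log L$, since otherwise the theorem is trivial. At the point $\mathbf X$, the $z_j$ are independent standard normal, and $K_\eta-L=\frac12\sum_ja_j^2(z_j^2-1)$. By the weighted chi-square inequality of [16, Lemma 1], with probability at least $1-2/L$,

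$$
|K_\eta-L|\le\omega\sqrt{\log L}+\log L .
$$

On this event $|K_\eta-L'|\le2\omega\sqrt{\log L}\le\omega^2/16$, so (10) gives $W\le64\eta\log L$. By Lemma 1 with $\delta=1/L$,

$$
|D(\mathbf X)-G_\eta(\mathbf X)|\le C\eta\log L
$$

except with probability $3/L+e^{-L/4}$. This probability is $O(\omega^{-2})$, because (4) implies $L\ge3\omega^2/4$.

Finally, $G_\eta=\eta\sum_ja_jz_j^2$ up to a constant, and $\sum_ja_j^3\le\omega^2$. The Berry–Esseen theorem gives $Q_\eta(\epsilon)\le C(1+\epsilon/\eta)/\omega$. Lemma 3 completes the proof. ∎

*Proof of Corollary 1:* By Theorem 2, we may replace $\hat p$ with $P_\eta$. The sums $\sum_ja_jz_j^2$ and $\sum_jz_j^2$ have correlation $\chi=\sum_ja_j/(\omega\sqrt p)$. Since $a_j\le1$ and $p\ge\omega^2\to\infty$, they satisfy Lyapunov's condition.

Along any subsequence on which $\chi\to\chi_0$, the pair $(P_\eta(\mathbf X),P_0(\mathbf X))$ thus converges in law to $(\bar\Phi(Z),\bar\Phi(Z'))$. Here $(Z,Z')$ is standard bivariate normal with correlation $\chi_0$. The two coordinates agree almost surely if and only if $\chi_0=1$. This proves part 1.

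In part 2, we have $a_j\asymp1/(1+\eta)$ and

$$
a_i-a_j=\frac{\eta(\lambda_i-\lambda_j)}{(\lambda_i+\eta)(\lambda_j+\eta)}.
$$

Hence

$$
1-\chi^2=\frac{\sum_{i,j}(a_i-a_j)^2}{2p\,\omega^2}\asymp\frac{\eta^2}{(1+\eta)^2}.
$$

By (4), $\eta\to0$ if and only if $L/p\to\infty$.

In part 3, the squared correlation between $\sum_ja_jz_j^2$ and $\sum_{j>r}z_j^2$ is $(p-r)a_p^2/\omega^2\ge1-r/\omega^2$, which tends to one. Since $p-r\ge\omega^2-r\to\infty$, the argument for part 1 applies. ∎

*Proof of Corollary 2:* Let $\mathbf X'=\mathbf X+\mathbf b_1$. Up to constants, $G_\eta/\eta$ and $2K_\eta$ are quadratic forms in $\mathbf x-\bar{\mathbf x}$, with matrices

$$
\mathbf H=(\mathbf\Sigma+\eta\mathbf I)^{-1}\qquad\text{and}\qquad\mathbf\Sigma\mathbf H^2\preceq\mathbf H .
$$

In each form, the cross term between $\mathbf X-\bar{\mathbf x}$ and $\mathbf b_1$ has conditional mean zero. Its conditional variance is at most $4\mathbf b_1^{\mathrm T}\mathbf H\mathbf b_1=O_P(\omega)$. By (7) and the central limit theorem,

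$$
\frac{G_\eta(\mathbf X')-\mathbb EG_\eta(\mathbf X)}{\sqrt2\,\eta\omega}\Rightarrow Z+\xi,\qquad K_\eta(\mathbf X')-L=O_P(\omega).
$$

The first relation gives $P_\eta(\mathbf X')\Rightarrow\bar\Phi(Z+\xi)$. The second, with (10) and Lemma 1, gives $D(\mathbf X')-G_\eta(\mathbf X')=o_P(\eta\omega)$. Lemma 3 then shows that $\hat p(\mathbf X')-P_\eta(\mathbf X')\to0$ in probability.

Since $P_\eta(\mathbf X')$ is independent of the training sets, the conditional law of $\hat p(\mathbf X')$ given these sets converges weakly, in probability, to the law of $\bar\Phi(Z+\xi)$. Given the training sets, the increments in (1) are i.i.d. Their limit law is continuous, so $\mathbb P(\Gamma>n\mid\mathcal S_1,\mathcal S_2)$ converges for each $n$.

The conditional probability that a single increment exceeds $h$ has a positive limit. With probability tending to one, this bounds the conditional tail of $\Gamma$ by a fixed geometric sequence. The conditional means therefore converge. ∎

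## Appendix C: Proof of Theorem 3

Throughout, $\eta=\kappa-1$ and $R=R(\kappa)$. Constants may depend on $\kappa$, $k$, and $\alpha$.

**Step 1: Local form of the statistic.** Let $M(\rho,r)$ be the $\mu$-measure of a ball of radius $r$ whose center has norm $\rho$. The function $\log M$ is smooth, and it is jointly concave by Prékopa's theorem.

Apply Cramér's theorem with center $(s,\dots,s)$. For $0<r^2<1+s^2$, it gives $p^{-1}\log M(s\sqrt p,r\sqrt p)\to-I(s,r)$, where

$$
I(s,r)=\max_{u>0}\Big[\frac12\log\Big(1+\frac1u\Big)+\frac{s^2}{2(1+u)}-\frac{r^2}{2u}\Big]. \tag{11}
$$

The maximizer solves $r^2=u/(1+u)+s^2u^2/(1+u)^2$, so $I$ is smooth in this range. Put $r_*^2=\eta/\kappa+\eta^2/\kappa^2$. At $(1,r_*)$ the maximizer is $\eta$, and

$$
I=R,\qquad\partial_sI=1/\kappa,\qquad\partial_rI=-r_*/\eta .
$$

Pointwise convergence of differentiable concave functions to a differentiable limit implies locally uniform convergence of the functions and their gradients [17, Theorems 10.8 and 25.7].

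The set $\mathcal B$ is a centered ball. Let $\rho_0$ be its radius, and define $r_0$ by $N_1M(\rho_0,r_0)=1$. Then $\rho_0-\sqrt p$ converges and $r_0/\sqrt p\to r_*$. At $(\rho_0,r_0)$,

$$
\beta_1:=-\partial_\rho\log M\sim\sqrt p/\kappa,\qquad\beta_2:=\partial_r\log M\sim\sqrt p\,r_*/\eta .
$$

Use the coordinates $\zeta=\beta_1(\rho-\rho_0)$ and $v=\beta_2(r-r_0)$. Concavity gives $\log(N_1M)\le v-\zeta$ everywhere. By convergence of the gradients, the difference between the two sides tends to zero uniformly for bounded $(\zeta,v)$.

For a point $\mathbf x$, let $\zeta$ be the coordinate of $\rho=\|\mathbf x\|$, and put

$$
T(\mathbf x)=\beta_2\Big(\frac{d(\mathbf x)}k-r_0\Big),\qquad U_i=M(\|\mathbf x\|,e_i(\mathbf x)),\qquad\Xi_p=\frac1k\sum_{i=1}^k\log(N_1U_i).
$$

The $U_i$ are uniform order statistics. Hence the variables $\log(N_1U_i)$, $i\le k$, are tight, and the law of $\Xi_p$ does not depend on $\mathbf x$. Since $M$ increases in $r$, the preceding paragraph gives

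$$
T\ge\zeta+\Xi_p\ \text{ always},\qquad T-\zeta-\Xi_p\to0\ \text{ in probability, uniformly for bounded }\zeta. \tag{12}
$$

Given $U_{k+1}$, the first $k$ order statistics are those of $k$ uniform variables on $(0,U_{k+1})$. So $\Xi_p$ has the law of $\log(N_1U_{k+1})-k^{-1}\sum_{i\le k}E_i$, where the $E_i$ are independent standard exponential variables, independent of $U_{k+1}$.

The variable $U_{k+1}$ is $\mathrm{Beta}(k+1,N_1-k)$. It follows that $\Xi_p\Rightarrow\Xi$, where $\Xi$ has a continuous law and $\mathbb E\Xi=\psi(k+1)-1$. The beta moments also give

$$
\mathbb Ee^{-z\Xi_p}\to\mathbb Ee^{-z\Xi}=\frac{(k-z)!}{k!}\Big(1-\frac zk\Big)^{-k},\qquad0<z<k. \tag{13}
$$

**Step 2: Concentration.** We claim that there are $\epsilon_0,c_0>0$ with the following property for large $p$. For every rotation-invariant probability measure $\nu$ on the shell

$$
\mathcal H=\{\mathbf x:|\,\|\mathbf x\|/\sqrt p-1|\le\epsilon_0\}
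$$

and every real $c$,

$$
\mathrm{Var}\big(\nu\{T\le c\}\big)\le e^{-c_0p}. \tag{14}
$$

Call $\mathbf y$ *aligned* with $\mathbf x$ if the cosine of their angle is at least $1/(4\kappa)$. Suppose $s=\|\mathbf x\|/\sqrt p\in[0.9,1.1]$. Under $\pi_{\mathbf x,\eta}=\mathcal N(\mathbf x/\kappa,(\eta/\kappa)\mathbf I)$, we have

$$
\langle\mathbf x,\mathbf Y\rangle/\|\mathbf x\|\ge\sqrt p/(2\kappa)\qquad\text{and}\qquad\|\mathbf Y\|\le2\sqrt p
$$

except with probability $e^{-c_1p}$, for some $c_1>0$. These two inequalities imply alignment.

By a change of measure, the expected number of unaligned points of $\mathcal S_1$ within distance $r_1\sqrt p$ of $\mathbf x$ is at most

$$
N_1\exp\{pr_1^2/2\eta-F_\eta(\mathbf x)-c_1p\}.
$$

By (11), this equals $e^{-c_1p+o(p)}$ at $(s,r_1)=(1,r_*)$. Fix $r_1>r_*$ close to $r_*$, and then fix $\epsilon_0$ small. We can arrange that this bound is exponentially small on $\mathcal H$, and also that $\max_{|s-1|\le\epsilon_0}I(s,r_1)<R$.

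The latter condition makes $\mathbb P(e_k>r_1\sqrt p)\le k/(N_1M(\|\mathbf x\|,r_1\sqrt p))$ exponentially small. Thus, uniformly on $\mathcal H$, all $k$ NNs of $\mathbf x$ are aligned with it except with probability $e^{-c_2p}$.

Let $V=\nu\{T\le c\}$. Let $V_i$ be its value after deleting the $i$th point $\mathbf y_i$ of $\mathcal S_1$, with $\beta_2$ and $r_0$ unchanged. Then $0\le V-V_i\le w_i+w_i'$. Here $w_i$ and $w_i'$ are the $\nu$-measures of the points for which $\mathbf y_i$ is, respectively, an aligned and an unaligned member of the $k$ NNs.

The spherical cap bound gives $w_i\le e^{-p/(32\kappa^2)}$. Moreover, $\sum_iw_i\le k$, $w_i'\le1$, and $\mathbb E\sum_iw_i'\le ke^{-c_2p}$. The Efron–Stein inequality [18] now gives

$$
\mathrm{Var}\,V\le\mathbb E\sum_i(V-V_i)^2\le2ke^{-p/(32\kappa^2)}+2ke^{-c_2p},
$$

which proves (14).

**Step 3: The threshold.** Write $\mathcal A=\{T\le\hat c\}$. We show that $\hat c\to\mathbb E\Xi$ in probability, for every fixed $k$.

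Let $q_p$ be the density of $\zeta$ under $\mu$. By Stirling's formula for the chi density, $\beta_1q_p$ is uniformly bounded and converges locally uniformly to a constant $q>0$. For fixed $c$,

$$
\beta_1\big(\mathbb E\mu\{T\le c\}-(1-\alpha)\big)=\int\beta_1q_p(\zeta)\big[\mathbb P(T\le c\mid\zeta)-1\{\zeta\le0\}\big]d\zeta .
$$

The complement of $\mathcal H$ contributes an exponentially small amount. For $\zeta>0$, (12) and (13) with $z=1/2$ bound the bracket by $Ce^{-\zeta/2}$.

For $\zeta<0$, the event $T>c$ implies $e_k>r_0+c/\beta_2$. Its probability is therefore at most $k/(N_1M(\rho,r_0+c/\beta_2))$. Decreasing $\epsilon_0$ if necessary, convergence of the gradients gives $-\partial_\rho\log M\ge\beta_1/2$ throughout $\mathcal H$ at this radius. The probability is then at most $Ce^{-|\zeta|/2}$.

By dominated convergence and (12), the integral tends to

$$
q\int\big[\mathbb P(\zeta\le c-\Xi)-1\{\zeta\le0\}\big]d\zeta=q\,(c-\mathbb E\Xi).
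$$

Apply (14) to $\mu$ conditioned on $\mathcal H$. Since $\beta_1=O(\sqrt p)$, we get

$$
\beta_1(\mu\{T\le c\}-(1-\alpha))\to q\,(c-\mathbb E\Xi)\quad\text{in probability}.
$$

Taking $c$ on either side of $\mathbb E\Xi$ proves the claim.

**Step 4: The case $k>\kappa$.** Put $\kappa_p=p/(\beta_1\rho_0)$, so that $\kappa_p\to\kappa$. In the coordinate $\zeta$, Lebesgue measure divided by $\mathrm{Vol}(\mathcal B)$ has density $\kappa_p(1+\kappa_p\zeta/p)^{p-1}$. This converges locally uniformly to $\kappa e^{\kappa\zeta}$, and it is at most $\kappa_pe^{\kappa_p\zeta}$ for $\zeta>0$.

Fix $c$, a large number $A$, and $z\in(\kappa,k)$. We split the normalized volume of $\{T\le c\}$ into three parts.

- The part with $\zeta<-A$ is at most $e^{-\kappa_pA}$.
- By (12) and (13), the part with $\zeta>A$ has mean at most $C\int_A^\infty e^{(\kappa_p-z)\zeta}d\zeta$.
- By (12) and (14), the part with $|\zeta|\le A$ converges in probability to $\int_{-A}^A\kappa e^{\kappa\zeta}\,\mathbb P(\Xi\le c-\zeta)\,d\zeta$.

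Letting $A\to\infty$, we obtain

$$
\frac{\mathrm{Vol}\{T\le c\}}{\mathrm{Vol}(\mathcal B)}\to e^{\kappa c}\,\mathbb Ee^{-\kappa\Xi}\quad\text{in probability}.
$$

The left side is monotone in $c$ and the limit is continuous. By Step 3, the ratio at $c=\hat c$ thus converges to the limit at $c=\mathbb E\Xi$. With (13), this gives (8).

**Step 5: The case $k<\kappa$.** Put $c=\mathbb E\Xi-1$. By Step 3, $\mathcal A\supseteq\{T\le c\}$ with probability tending to one. For $0<\epsilon<\epsilon_0$, let $\nu$ be uniform on the shell

$$
(1+\epsilon)\sqrt p-1\le\|\mathbf x\|\le(1+\epsilon)\sqrt p .
$$

Its volume is $(1+\epsilon)^pe^{o(p)}\,\mathrm{Vol}(\mathcal B)$. Uniformly on this shell, $M=M(\|\mathbf x\|,r_0+c/\beta_2)$ satisfies

$$
N_1M=\exp\{-p(\epsilon/\kappa+O(\epsilon^2))+o(p)\},
$$

which tends to zero when $\epsilon$ is small.

If the ball of radius $r_0+c/\beta_2$ around $\mathbf x$ contains $k$ sample points, then $T(\mathbf x)\le c$. For large $p$, this has probability at least $(N_1M)^k/(2\,k!)$. Hence

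$$
\mathbb E\nu\{T\le c\}\ge\exp\{-p(k\epsilon/\kappa+O(\epsilon^2))-o(p)\}.
$$

For small $\epsilon$, this exceeds $e^{-c_0p/4}$. By (14) and Chebyshev's inequality, $\nu\{T\le c\}$ is then at least half its mean with probability tending to one. Therefore, with probability tending to one,

$$
\frac{\mathrm{Vol}(\mathcal A)}{\mathrm{Vol}(\mathcal B)}\ge\exp\big\{p\big[\epsilon(1-k/\kappa)-O(\epsilon^2)\big]-o(p)\big\}.
$$

Since $k<\kappa$, the bracket is positive for small $\epsilon$. ∎
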